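# How fast may a stabilizing critic learn? A sharp angle condition for Lipschitz systems with matched uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning controller can be safeguarded by testing the decay of its critic along an estimated model, while the critic also drives the parameter estimator. The existing design of this kind limits how fast the critic weights change. This work asks when that limit can be removed. We consider globally Lipschitz single-input systems with matched uncertainty and a quadratic adaptive control Lyapunov function $V$. The plant regressor is asymptotically linear along the input direction, and its components span the derivative of $V$ in that direction. The critic has a linearly bounded gradient, and its derivative in the input direction is between $1$ and $\kappa$ times that of $V$. We show that the state converges to zero under arbitrarily fast learning if an explicit angle $\alpha$ satisfies $\alpha\le\pi/4+\arctan\kappa^{-1/4}$. This holds globally in continuous time and semi-globally under sampling. With at most two parameters, no angle condition is needed. The condition is sharp for the class. Whenever it fails, there is a third-order linear plant whose standard adaptive regulator diverges exponentially for some initial condition and some scalar adaptation gain varying in $[1,\kappa]$.

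## I. Introduction

Controllers that learn online need a safeguard against destabilizing actions. For systems with unknown parameters, Beckenbach, Osinenko and Streif [1] proposed one based on an adaptive control Lyapunov function $V$ [2]. An action is accepted if the critic decays along the estimated model. The parameter estimate is updated with the gradient of the critic in place of that of $V$. In addition, the critic weights must move slowly. Their admissible rate tends to zero as the target ball shrinks, so a more accurate controller is allowed to learn less.

Is this rate limit necessary? Switching between unrelated Lyapunov functions can destabilize even a known plant. Both case studies of [1], however, use critics of the form $wV(x)$ with a scalar weight $w$. For a known plant, changes of such a weight are harmless. For an unknown plant, $w$ also acts as an adaptation gain. The question is then whether an adaptive loop tolerates a gain that is bounded above and below but otherwise arbitrary.

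#### Related work

*a) Lyapunov-Constrained Reinforcement Learning:* Stability constraints on actor and critic are studied in [3], and [1] treats parametric uncertainty. The recent work [4] considers known plants and constrains the velocity of the critic weights so that the critic decreases. In these analyses the critic is part of the Lyapunov function, so its changes must be paid for by state decay.

*b) Time-Varying Adaptation Gains:* Gains generated by least-squares or excitation-based rules are analyzed in [5], [6]. Lopez and Slotine [7], [8] adjust the gain online to handle unmatched uncertainty, and [8] derives a bound on its rate of change. These works cover plants outside the class considered here. They prescribe or restrict the evolution of the gain, whereas here it is left to an arbitrary learner.

*c) High-Gain Adaptive Control:* For minimum-phase plants of relative degree one, a single monotone gain stabilizes the loop [9], [10]. The first step of our stability proof is the usual estimate of that theory. With several parameters, only one component of the estimate is known to be monotone, and it need not provide damping. The slow phases in our analysis are related to the freezing of high-gain estimators discussed in [11].

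*d) Instability Mechanisms:* The classical counterexamples of [12] involve unmodeled dynamics and disturbances. Ours has neither. Its trajectory repeatedly follows a repelling slow manifold, as the canard solutions of [13] do.

#### Contribution

For the class specified by Assumptions 1–3 below, the main result is the following.

> Boundedness and convergence hold for all plants with angle $\alpha$ and all learners with gain ratio $\kappa$, with no limit on the learning rate, if and only if $\alpha\le\pi/4+\arctan\kappa^{-1/4}$.

In particular, an angle of at most $45^\circ$ permits every finite ratio, and the adaptation matrix can always be chosen to achieve this. No projection, leakage, normalization or excitation is used. To our knowledge, the threshold is new even for the textbook linear adaptive regulator [14], and so is the fact that a bounded, uniformly positive scalar gain can destabilize that regulator.

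Section II describes the setting, and Section III states the results. Section IV treats two examples. The proofs are in the appendix.

#### Notation

The Euclidean norm is $\|\cdot\|$, and $v\cdot v'$ is the inner product. The plane is identified with $\mathbb C$, with its real inner product. We write $t_+=\max(t,0)$ only in the expression $(\,\cdot\,)_+$. Trajectories are locally absolutely continuous, and differential relations hold almost everywhere.

## II. Preliminaries

### A. Problem Setup

Consider
$$\dot x=\mathcal F(x,u,\theta):=f(x)+b\big(u+\phi(x)^\top\theta\big),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R$, a constant vector $b\ne0$ and an unknown $\theta\in\mathbb R^p$. The maps $f$ and $\phi$ are continuously differentiable, have bounded derivatives and vanish at the origin.

### B. Adaptive Control Lyapunov Function

Let $V(x)=\frac12x^\top Px$ with $P$ positive definite, and put $e:=b^\top Px$.

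**Assumption 1.** There is $\nu_0>0$ such that $x^\top Pf(x)\le-\nu_0\|x\|^2$ whenever $e=0$.

Since $f$ is globally Lipschitz, there is $k_0\ge0$ with $x^\top Pf(x)-k_0e^2\le-\frac{\nu_0}2\|x\|^2$ for all $x$. Thus $V$ is a parameter-independent adaptive control Lyapunov function, with backup controller
$$\mu(x,\hat\theta)=-k_0e-\phi(x)^\top\hat\theta.\tag{2}$$

**Assumption 2.** There are $c_0,a_0\in\mathbb R^p$ such that

- i) $c_0^\top\phi(x)=e$ for all $x$;
- ii) $\phi(sb)/s\to a_0$ as $|s|\to\infty$.

For $\phi(x)=x$, take $c_0=Pb$ and $a_0=b$. The assumption persists if bounded features, such as $\tanh$ units, are appended to $\phi$.

### C. Critic and Estimator

The critic is $\hat J(x,w)=w\cdot\varphi(x)$, with continuously differentiable $\varphi$ and weights in a set $\mathbb W$.

**Assumption 3.** There is $w^\#\in\mathbb W$ with $\hat J(\cdot,w^\#)=V$. There are $L_J>0$ and $\kappa\ge1$ such that, for all $x$ and all $w\in\mathbb W$,
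$$\|\nabla_x\hat J(x,w)\|\le L_J\|x\|,\qquad b^\top\nabla_x\hat J(x,w)=\gamma(x,w)\,e,\qquad 1\le\gamma(x,w)\le\kappa .$$

We set $\gamma=1$ where $e=0$. The basic example is $\hat J=wV$ with $w\in[1,\kappa]$. One may add, with bounded weights, features that have linearly bounded gradients and are constant along $b$.

The decay test and the estimator are
$$\nabla_x\hat J(x,w)\cdot\mathcal F(x,u,\hat\theta)\le0,\tag{3}$$
$$\dot{\hat\theta}=\Gamma\phi(x)\,b^\top\nabla_x\hat J(x,w),\tag{4}$$
with $\Gamma$ symmetric positive definite.

### D. Algorithm

Let $\delta>0$ be the sampling period, write $x_k=x(k\delta)$, and fix $\bar u>0$.

> **Algorithm 1.** At each $k\ge0$:
>
> 1. The learner proposes any $(u_k,w_k)\in\mathbb R\times\mathbb W$.
> 2. Accept the pair if (3) holds at $(x_k,u_k,w_k,\hat\theta_k)$ and, in addition, $|u_k|\le\bar u\|x_k\|$ or $u_k=\mu(x_k,\hat\theta_k)$. Otherwise set $(u_k,w_k)=(\mu(x_k,\hat\theta_k),w^\#)$.
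> 3. Hold $u_k$ on $[k\delta,(k+1)\delta)$ and set $\hat\theta_{k+1}=\hat\theta_k+\delta\,\Gamma\phi(x_k)\,b^\top\nabla_x\hat J(x_k,w_k)$.

The backup pair always satisfies (3). The input condition holds for some $\bar u$ if, as in [1], proposals come from a compact set and the backup is used in a ball around the origin. The essential change from [1] is that $\|w_k-w_{k-1}\|$ is not restricted.

## III. Main Results

### A. Technical preliminaries

Assumption 2 gives $c_0^\top a_0=b^\top Pb>0$. Define $\alpha\in[0,\pi/2)$ by
$$\cos\alpha=\frac{c_0^\top a_0}{\sqrt{a_0^\top\Gamma a_0}\,\sqrt{c_0^\top\Gamma^{-1}c_0}}.\tag{5}$$
The *angle condition* is
$$\alpha\le\frac\pi4+\arctan\kappa^{-1/4}.\tag{6}$$
It holds for every $\kappa$ if $\alpha\le\pi/4$. For larger $\alpha$ it reads
$$\kappa\le\kappa^*(\alpha):=\left(\frac{\tan\alpha+1}{\tan\alpha-1}\right)^4 .$$

For the analysis, change the state to $P^{1/2}x$, and then replace $(b,u,\phi)$ by $(b/\|b\|,\|b\|u,\|b\|\phi)$. This preserves $\alpha$ and $\kappa$, so we may assume $P=I$ and $\|b\|=1$. Write $x=eb+z$ with $z\perp b$. Factor $\Gamma=B^\top B$ with $B$ square, and put
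$$y=B^{-\top}(\hat\theta-\theta),\qquad\psi=B\phi,\qquad a=Ba_0,\qquad c=B^{-\top}c_0 .$$
Then $c\cdot\psi(x)=e$ and $c\cdot a=1$, and $\alpha$ is the angle between $a$ and $c$.

There is a constant $L$, independent of $\theta$, such that every solution of (1), (3), (4) satisfies
$$\dot y=\gamma e\,\psi(x),\qquad 1\le\gamma(t)\le\kappa,\tag{7a}$$
$$\|\dot z\|\le L\|x\|,\qquad\tfrac{\mathrm d}{\mathrm dt}\|z\|^2\le-\nu_0\|z\|^2+Le^2,\tag{7b}$$
$$e\dot e\le-e\,y\cdot\psi(x)+L\|x\|^2.\tag{7c}$$
Indeed, $\dot z$ is the projection of $f(x)$ onto $b^\perp$, so Assumption 1 and Young's inequality give (7b). The test (3) gives $\gamma e(u+\phi^\top\hat\theta)\le L_J\|x\|\|f(x)\|$. Inserting this into $\dot e=b\cdot f+(u+\phi^\top\hat\theta)-y\cdot\psi$ gives (7c).

The angle condition enters through one geometric fact.

**Lemma 1.** Let (6) hold, and let $c\cdot Y=1$ and $a\cdot Y<0$. Then
$$\frac{\|Y+\lambda a\|}{1+\lambda}\le\|Y\|\qquad\text{for }\ 0\le\lambda\le(1+\sqrt\kappa)\frac{|a\cdot Y|}{\|a\|^2}.$$

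In other words, such a move along $a$ does not increase the angle to $c$.

### B. Stability

**Theorem 1.** Consider (1) under Assumptions 1–3. Suppose that (6) holds or that $p\le2$. There is a constant $C$, independent of $\theta$, such that every solution of (1), (3), (4) on an interval $[0,T)$, with locally integrable $u$ and measurable $w(t)\in\mathbb W$, satisfies
$$\sup_t\|x\|+\sup_t\|\hat\theta-\theta\|+\int_0^T\|x\|^2\,\mathrm dt\le C\big(1+\|x(0)\|^2+\|\hat\theta(0)-\theta\|\big).$$
If $T=\infty$, then $x(t)\to0$ and $\hat\theta(t)$ converges.

**Theorem 2.** Under the hypotheses of Theorem 1, there is a constant $C$ with the following property. For all $N\ge1$, $\bar u>0$ and compact $\Theta\subset\mathbb R^p$, there is $\bar\delta>0$ such that, if
$$0<\delta\le\bar\delta,\qquad\theta\in\Theta,\qquad1+\|x_0\|^2+\|\hat\theta_0-\theta\|\le N,$$
then Algorithm 1 with any learner gives
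$$\sup_t\|x(t)\|+\sup_k\|\hat\theta_k-\theta\|+\int_0^\infty\|x\|^2\,\mathrm dt\le CN .$$
Moreover, $x(t)\to0$ and $\hat\theta_k$ converges.

The proof is organized around the nondecreasing quantity $m=c\cdot y$. Once $m$ is large, time splits into calm phases and bursts of $e$. In a calm phase, $\|y\|$ hardly grows, so growth of $m$ turns $y$ towards $c$. In a burst, $y$ moves along $a$, and Lemma 1 prevents it from turning away from $c$. These two facts lead to a bound on $m$.

*Remark 1.* By Theorem 2, the total time spent outside the ball of radius $r$ is at most $CN/r^2$, and one sampling period serves all $r$. A uniform bound on the last exit time, which is part of the stability notion in [1], is not claimed.

**Corollary 1.** Consider (1) under Assumptions 1 and 2 ii). After appending at most one component to $\phi$, there is a single $\Gamma$ for which Theorems 1 and 2 apply to every critic satisfying Assumption 3, whatever the value of $\kappa$.

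The constants $C$ and $\bar\delta$ may still depend on $\kappa$.

### C. Sharpness

**Theorem 3.** Let $\alpha\in[0,\pi/2)$ and $\kappa\ge1$ violate (6). There are a controllable pair $(A,b)$ of order three with $A+A^\top$ negative definite, and a positive definite $\Gamma$, such that the data $f(x)=Ax$, $\phi(x)=x$, $P=I$ have angle $\alpha$ and the following holds for every $\theta$.

There are an initial condition, a piecewise continuous $w:[0,\infty)\to[1,\kappa]$ and constants $c_1,c_2>0$ such that the solution of
$$\dot x=Ax+b(u+\theta^\top x),\qquad u=-\hat\theta^\top x,\qquad\dot{\hat\theta}=w(t)\,\Gamma x\,b^\top x\tag{8}$$
satisfies $\|x(t)\|\ge c_1\exp(c_2t)$ for all $t\ge0$.

Furthermore, Algorithm 1 with $\hat J=wV$ accepts all proposals $(-\hat\theta_k^\top x_k,\,w(k\delta))$. From the same initial condition, the resulting trajectories satisfy $\sup_t\|x(t)\|\to\infty$ as $\delta\to0$.

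The input in (8) is the backup controller itself. The instability is therefore caused by the critic weight alone.

## IV. Case Study

### A. The Linear Adaptive Regulator

For $\phi(x)=x$, formula (5) becomes
$$\cos^2\alpha=\frac{(b^\top Pb)^2}{(b^\top\Gamma b)(b^\top P\Gamma^{-1}Pb)} .$$
Any positive multiple of $P$ is a choice of $\Gamma$ with $\alpha=0$. More generally, let $K$ be the condition number of $P^{-1/2}\Gamma P^{-1/2}$. The Kantorovich inequality gives $\cos^2\alpha\ge4K/(1+K)^2$. Hence every gain ratio is admissible if $K\le3+2\sqrt2$. The same is true for every $\Gamma$ if $n\le2$, so the order three in Theorem 3 is minimal.

For the common choice $\Gamma=I$, $\alpha$ is the angle between $b$ and $Pb$. Some values of the threshold follow.

| $\alpha$ | $\le45^\circ$ | $60^\circ$ | $75^\circ$ | $85^\circ$ | $89^\circ$ |
|---|---|---|---|---|---|
| largest ratio safe for all plants | unlimited | $\approx194$ | $9$ | $\approx2.02$ | $\approx1.15$ |

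Since $\kappa^*(\alpha)\to1$ as $\alpha\to\pi/2$, an arbitrarily small relative variation of the gain destabilizes some regulator (8).

### B. A Lightly Damped Oscillator

The plants in Theorem 3 have state $x=(e,z)\in\mathbb R\times\mathbb C$ and $b=(1,0)$. For a small $d>0$, take
$$A_dx=\big(-de-\operatorname{Re}z,\ (i-d)z+e\big),\qquad B_dx=de\,\hat a+(0,z),\qquad\hat a=(1,-i\tan\alpha),\tag{9}$$
and $\Gamma=B_d^\top B_d$. Then $x\cdot A_dx=-d\|x\|^2$, and $(A_d,b)$ is controllable, also for $d=0$. Moreover $a=d\hat a$ and $c=(1/d,0)$, which enclose the angle $\alpha$.

The divergent solution starts with a large parameter error and alternates between two phases. First, $z$ makes half a turn and carries $y$ around the axis $c$, from approximately $\Lambda(1,-i)$ to approximately $\Lambda(1,i)$. There $a\cdot y<0$, so the loop has strong negative damping. Second, $e$ bursts, with a low gain while it grows and a high gain while it decays. This moves $y$ along $a$ to approximately $G\Lambda(1,-i)$, where
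$$G=\frac{\tan\alpha+1}{\tan\alpha-1}>1.\tag{10}$$
The burst multiplies $|a\cdot y|$ by $G^2$, which takes a gain ratio of $G^4=\kappa^*(\alpha)$. The appendix makes this description rigorous.

## V. Conclusion

For the class considered, one angle and one gain ratio determine whether the rate limit on the critic can be removed for all plants with these data. The designer can always meet the condition through the adaptation matrix. When the condition fails, the critic weight alone can destabilize a linear loop that passes every decay test.

The threshold is a worst case over plants, and an individual plant may tolerate more. Several inputs, superlinear regressors and regressors that do not vanish at the target are not covered. In particular, the two vehicle models of [1] lie outside the present assumptions.

## Appendix

### Proof of Lemma 1

Let $\Pi$ be the orthogonal projection onto $a^\perp$. Since $a\cdot Y<0<a\cdot c$, we have $c\cdot\Pi Y\ge1$. Put
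$$v(\beta)=\frac{\Pi Y}{\|\Pi Y\|}\cos\beta+\frac a{\|a\|}\sin\beta .$$
Then $c\cdot v(\beta)$ is a fixed positive multiple of $\sin(\alpha'+\beta)$, for some $0<\alpha'\le\alpha$. The direction of $Y$ is $v(-\beta_0)$ with $0<\beta_0<\alpha'$. The direction of $Y+\lambda a$ is $v(\beta)$ with $-\beta_0\le\beta\le\beta_1:=\arctan(\sqrt\kappa\tan\beta_0)$. Now
$$\tan(\beta_1-\beta_0)=\frac{(\sqrt\kappa-1)\tan\beta_0}{1+\sqrt\kappa\tan^2\beta_0}\le\frac{\kappa^{1/4}-\kappa^{-1/4}}2=\cot\big(2\arctan\kappa^{-1/4}\big).$$
By (6), $\beta_1-\beta_0\le\pi-2\alpha\le\pi-2\alpha'$. Therefore $\alpha'+\beta$ lies between $\alpha'-\beta_0$ and $\pi-(\alpha'-\beta_0)$. It follows that $c\cdot v(\beta)\ge c\cdot v(-\beta_0)$. This is the claim, because $c\cdot(Y+\lambda a)=1+\lambda$. ∎

### Proof of Theorem 1

We use only (7), which will matter for Theorem 2. Put $N=1+\|x(0)\|^2+\|y(0)\|$ and $m=c\cdot y$, so that $\dot m=\gamma e^2$.

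A small $\varepsilon>0$ is chosen at the end, and $M>\max(\|c\|,\varepsilon^{-2})$ is taken large depending on $\varepsilon$. The letter $C$ denotes positive constants that depend only on $\psi,c,L,\nu_0,\kappa$. They do not depend on $\varepsilon$, $M$ or the solution.

*Step 1: Reduction to a bound on $m$.* Let $\Delta=N+m(t)-m(0)$. Since $\int_0^te^2\le\Delta$, integrating (7b) and (7a) gives
$$\|z\|^2+\int_0^t\|x\|^2+\|y\|\le C\Delta .$$
Integrating (7c) then gives $|e|\le C\Delta$. It thus suffices to bound $m$ by a constant times $N$.

If $m\le MN$ throughout, there is nothing to prove. Otherwise choose $t_0$ with $m(t_0)=MN$, and fix $t_1>t_0$. On $[t_0,t_1]$,
$$m/\|c\|\le\|y\|\le Cm,\qquad|e|\le Cm,\qquad\|z\|^2\le Cm.\tag{11}$$
For $I\subset[t_0,t_1]$, put $\ell(I)=\int_I\dot m/m$, and let $\ell=\ell([t_0,t_1])$. By (7b), the derivative of $\|z\|^2/m$ is at most $(-\nu_0\|z\|^2+Le^2)/m$. Hence, for every interval $I\subset[t_0,t_1]$,
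$$\int_I\frac{\|x\|^2}m\le C\big(1+\ell(I)\big).\tag{12}$$
We will show that $\ell\le C$.

*Step 2: An estimate for small $|e|/m$.* For $x,y\ne0$, let
$$\sigma(x,y)=\frac{e\,y\cdot\psi(x)}{\|y\|\|x\|^2}.$$
Then $\|\nabla_x\sigma\|\le C/\|x\|$ and $\|\nabla_y\sigma\|\le C/\|y\|$. Fix a smooth $h:\mathbb R\to[1,\kappa]$ that equals $1$ on $(-\infty,0]$ and $\kappa$ on $[1,\infty)$. Define the Lur'e-type integral
$$\Psi(e,z,y)=\int_0^e\zeta\,h\big(\sigma(z+\zeta b,y)/\varepsilon\big)\,\mathrm d\zeta .$$
Since $|\zeta|\le\|z+\zeta b\|$, dominated convergence shows that $\Psi$ is $C^1$ for $y\neq0$, with
$$0\le\Psi\le\frac{\kappa e^2}2,\qquad\|\nabla_z\Psi\|\le\frac{C|e|}\varepsilon,\qquad\|\nabla_y\Psi\|\le\frac{Ce^2}{\varepsilon\|y\|}.$$
For $\gamma\in[1,\kappa]$, the product $(\gamma-h(\sigma/\varepsilon))\sigma$ is nonpositive unless $0<\sigma<\varepsilon$. It is therefore at most $\kappa\varepsilon$. By (7) and (11),
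$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\Big(\frac{\|y\|^2}2+\Psi\Big)&\le\big(\gamma-h(\sigma/\varepsilon)\big)\sigma\|y\|\|x\|^2+\kappa L\|x\|^2+\nabla_z\Psi\cdot\dot z+\nabla_y\Psi\cdot\dot y\\&\le C\|x\|^2\Big(\varepsilon m+\frac1\varepsilon+\frac{e^2}{\varepsilon m}\Big).\end{aligned}$$
At $x=0$ the derivative vanishes, so the last bound holds there too.

Put $\chi=\frac12\log\big((\|y\|^2+2\Psi)/m^2\big)$. Then
$$|\chi|\le C,\qquad0\le\chi-\log(\|y\|/m)\le C(e/m)^2.\tag{13}$$
Since $m\ge\varepsilon^{-2}$, we obtain
$$\dot\chi\le-\frac{\dot m}m+C\varepsilon\frac{\|x\|^2}m\qquad\text{whenever }|e|\le\varepsilon m.\tag{14}$$

*Step 3: Bursts.* A *burst* is a connected component of $\{t\in[t_0,t_1]:|e|>\varepsilon^3m\}$ on which $|e|/m$ exceeds $\varepsilon$ somewhere. By uniform continuity there are finitely many. A burst is *interior* if it contains neither $t_0$ nor $t_1$. In that case $|e|=\varepsilon^3m$ at both ends. The complement of the bursts is the *calm set*, and (14) holds there.

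On a burst, $|e|\ge\varepsilon^3M$ and $\|z\|/|e|\le C\varepsilon^{-3}M^{-1/2}$. By Assumption 2 ii) and the Lipschitz property of $\psi$, we can take $M$ so large that on every burst
$$\|z\|\le|e|,\qquad\|\psi(x)/e-a\|\le\varepsilon^3,\qquad2L\le\varepsilon^3m.\tag{15}$$

Fix a burst with initial values $m_-$ and $y_-$. Put $Y=y_-/m_-$ and $E=e^2/(2m_-^2)$. Use $\lambda=m/m_--1\in[0,\lambda_1]$ as the independent variable. From (7a), (7c) and (15),
$$\Big\|\frac y{m_-}-Y-\lambda a\Big\|\le\varepsilon^3\lambda,\qquad\gamma\frac{\mathrm dE}{\mathrm d\lambda}\le-a\cdot Y-\|a\|^2\lambda+C\varepsilon^3(1+\lambda).\tag{16}$$
For small $\varepsilon$, the last expression is at most $C-\|a\|^2\lambda/2$. Since $E(0)\le C$ and $E\ge0$, it follows that $\lambda_1\le C$. Thus
$$\gamma\frac{\mathrm dE}{\mathrm d\lambda}\le\|a\|^2(\lambda_0-\lambda),\qquad\lambda_0:=\frac{(-a\cdot Y)_+}{\|a\|^2}+C\varepsilon^3 .$$

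For an interior burst, integration with $1\le\gamma\le\kappa$ gives
$$0\le2E\le\varepsilon^6+\|a\|^2\lambda_0^2-\frac{\|a\|^2}\kappa(\lambda-\lambda_0)_+^2 .$$
Also $2E>\varepsilon^2$ somewhere, and $\mathrm dE/\mathrm d\lambda\le C$. For small $\varepsilon$ these facts imply
$$a\cdot Y<0,\qquad\frac{\varepsilon^2}C\le\lambda_1\le(1+\sqrt\kappa)\frac{|a\cdot Y|}{\|a\|^2}+C\varepsilon^3.\tag{17}$$
In particular, there are at most $C\ell/\varepsilon^2$ interior bursts.

*Step 4: With at most one exception, each interior burst increases $\chi$ by at most $C\varepsilon^3$.*

*Case 1: (6) holds.* By (17), $\lambda_1$ is within $C\varepsilon^3$ of the range in Lemma 1. By (16), the burst therefore ends with $\|y\|/m\le\|Y\|+C\varepsilon^3$. Now (13) gives the claim, with no exception.

*Case 2: (6) fails and $p\le2$.* Then $\alpha>0$, so $p=2$. Choose a unit vector $v\perp c$ with $a\cdot v>0$, and put $\xi=v\cdot y/m$. Then
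$$y/m=c/\|c\|^2+\xi v,\qquad(\|y\|/m)^2=\|c\|^{-2}+\xi^2 .$$
By (17), an interior burst starts at a value $\xi_-<-\xi_0$, where $\xi_0=1/(\|c\|^2\,a\cdot v)$. By (16), it ends at a value $\xi_+\ge\xi_--C\varepsilon^3$. If $\xi_+\le0$, the claimed bound follows from (13).

If $\xi_+>0$, this is the last interior burst. Otherwise the calm interval after it would contain a subinterval $I$ on which $\xi$ passes from $0$ to $-\xi_0$. By (13), $\chi$ would increase on $I$ by at least $1/C-C\varepsilon^2$. But (12) and (14) bound this increase by $-\ell(I)+C\varepsilon(1+\ell(I))\le C\varepsilon$. For small $\varepsilon$ this is a contradiction.

*Step 5: Conclusion.* Let $\ell_c$ be the value of $\ell(\cdot)$ on the calm set. Sum the increments of $\chi$ over $[t_0,t_1]$. The non-interior and exceptional bursts number at most three and contribute at most $C$. By (12)–(14) and Steps 3 and 4,
$$\ell_c\le C+C\varepsilon(1+\ell).\tag{18}$$

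To bound the remaining part of $\ell$, let $\omega=\|\Pi y\|/m$, with $\Pi$ the projection onto $a^\perp$. Then $0\le\omega\le C$ and
$$\dot\omega\le\frac{\|\Pi\dot y\|}m-\omega\frac{\dot m}m.\tag{19}$$
At the start of an interior burst, $a\cdot Y<0$ gives $c\cdot\Pi Y\ge1$. By (16) and $\lambda_1\le C$, we have $\omega\ge1/C$ throughout that burst.

On every burst, (15) gives $\|\Pi\dot y\|\le\varepsilon^3\dot m$. On the calm set, $\|\dot y\|\le C|e|\|x\|$. By the Cauchy–Schwarz inequality and (12), the integral of $\|\dot y\|/m$ over the calm set is at most $C\sqrt{\ell_c(1+\ell)}$. The non-interior bursts contribute at most $C$ to $\ell$. Integrating (19) and using (18), we get
$$\ell\le C+\ell_c+C\varepsilon^3\ell+C\sqrt{\ell_c(1+\ell)}\le C\sqrt{1+\ell}+C\sqrt\varepsilon\,(1+\ell).$$
Fix $\varepsilon$ small enough for the preceding steps and such that $C\sqrt\varepsilon\le\frac12$. Then $\ell\le C$, so $m(t_1)\le\exp(C)MN$. Since $t_1$ was arbitrary, Step 1 gives the asserted bound.

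Finally, let $T=\infty$. By (7a), $\dot y$ is integrable, so $y$ converges. By (7b) and (7c), $\frac{\mathrm d}{\mathrm dt}\|x\|^2$ is bounded above by a constant multiple of the integrable function $\|x\|^2$. Hence $\|x\|^2$ has a limit, and the limit is zero. ∎

### Proof of Theorem 2

Put $y_k=B^{-\top}(\hat\theta_k-\theta)$, and let $\gamma(t)=\gamma(x_k,w_k)$ on $I_k=[k\delta,(k+1)\delta)$. Along the sampled trajectory, define
$$y(t)=y_0+\int_0^t\gamma e\,\psi(x)\,\mathrm dt' .$$
Then (7a) and (7b) hold exactly. Let $K=CN$ be the bound on $\|x\|+\|y\|+\int\|x\|^2$ that the preceding proof gives when $L$ is replaced by $L+1$.

We show by induction on $k$ that (7c) holds on $[0,k\delta]$ with $L+1$ in place of $L$, and that
$$\|y_k-y(k\delta)\|\le\sqrt\delta\int_0^{k\delta}\|x\|^2.\tag{20}$$
Both statements are trivial for $k=0$. Assume them for $k$, and let $\sqrt\delta K\le1$. Then $\|x_k\|\le K$ and $\|y_k\|\le K+1$. Hence $|u_k|=O(\|x_k\|)$. Here and below, the implied constants depend only on the system data, $K$, $\bar u$ and $\Theta$.

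Gronwall's inequality gives $\|x(t)-x_k\|=O(\delta)\|x_k\|$ on $I_k$. For small $\delta$, this implies $\|x_k\|\le2\|x(t)\|$. The increments of $y_k$ and of $y$ over $I_k$ therefore differ by $O(\delta)\int_{I_k}\|x\|^2$. For small $\delta$, this proves (20) at $k+1$. It also follows that $\|y(t)-y_k\|=O(\sqrt\delta)$ on $I_k$.

The applied pair satisfies (3). As in the derivation of (7c), with $e_k=b\cdot x_k$,
$$e_k\,b\cdot\mathcal F(x_k,u_k,\theta)\le-e_k\,y_k\cdot\psi(x_k)+L\|x_k\|^2 .$$
Replacing $(x_k,y_k)$ by $(x(t),y(t))$ changes each side by $O(\sqrt\delta)\|x(t)\|^2$. So (7c) holds on $I_k$ with $L+1$ if $\delta$ is small. No restriction on $\delta$ depends on $k$, and the induction is complete.

The proof of Theorem 1, together with (20), gives the bound and $x(t)\to0$. Finally, $\sum_k\delta\|x_k\|^2\le4K$, so $\hat\theta_k$ converges. ∎

### Proof of Corollary 1

If Assumption 2 i) fails, append $e$ to $\phi$, with true coefficient zero. Both parts of Assumption 2 then hold. Since $c_0^\top a_0>0$, the matrix
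$$\Gamma=I-\frac{a_0a_0^\top}{\|a_0\|^2}+\frac{c_0c_0^\top}{c_0^\top a_0}$$
is positive definite. It satisfies $\Gamma a_0=c_0$, so $\alpha=0$. ∎

### Proof of Theorem 3

Violation of (6) means that $\alpha>\pi/4$ and $1<G^4<\kappa$, with $G$ from (10). Take $A=A_d$ and $B=B_d$ from (9), and write $\gamma$ for $w$. Multiply $x$ by $\sqrt\varepsilon$ and $y$ by $\varepsilon$, where $\varepsilon>0$ is a scale parameter. Then (8) becomes
$$\dot x=Ax-bs,\qquad\dot y=\gamma e\,Bx,\qquad\varepsilon s=y\cdot Bx.\tag{21}$$
With $q=a\cdot y$, and with $z$ also denoting $(0,z)$, this implies
$$\varepsilon\dot s=\gamma e\|Bx\|^2+y\cdot BAx-qs,\tag{22}$$
$$\varepsilon\dot e=-qe-y\cdot Bz+\varepsilon\,b\cdot Ax.\tag{23}$$

An *arc* is a smooth solution $(\bar x,\bar y,\bar s,\bar\gamma)$ of (21) with $\varepsilon=0$ on an interval $[0,T]$, such that $\bar e>0$ and $1<\bar\gamma<\kappa$. In Steps 1 and 2, $d>0$ is fixed and $\varepsilon\to0$ along a sequence.

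*Step 1: Following an arc.* Suppose an arc has $\bar q(0)>0$, and $(x(0),y(0))\to(\bar x(0),\bar y(0))$. We claim that, for small $\varepsilon$, a continuous gain with values in $(1,\kappa)$ makes $(x,y)\to(\bar x,\bar y)$ uniformly and $s(T)\to\bar s(T)$.

Let $q_0=a\cdot y(0)$ and $\iota=y(0)\cdot Bx(0)-\varepsilon\bar s(0)$, so that $\iota\to0$. Prescribe
$$s(t)=\bar s(t)+\frac\iota\varepsilon\exp(-q_0t/\varepsilon),$$
and solve $\dot x=Ax-bs$. Since $s\to\bar s$ in $L^1$, we have $x\to\bar x$ uniformly. Next define $y$ and $\gamma$ by
$$\dot y=\frac{D\,Bx}{\|Bx\|^2},\qquad\gamma=\frac D{e\|Bx\|^2},\qquad D:=\varepsilon\dot s+qs-y\cdot BAx .$$
The equation for $y$ is affine in $y$, so its solution exists on $[0,T]$. It gives $\frac{\mathrm d}{\mathrm dt}(y\cdot Bx)=\varepsilon\dot s$. Hence (21) holds exactly. Moreover,
$$D=q\bar s-y\cdot BAx+\varepsilon\dot{\bar s}+(q-q_0)\frac\iota\varepsilon\exp(-q_0t/\varepsilon).$$

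Consider the maximal initial interval on which $\|\dot y\|\le1+\max\|\dot{\bar y}\|$. There $|q-q_0|=O(t)$, so the last two terms of $D$ are $O(\varepsilon+|\iota|)$. The function $\bar y$ solves the same equation with $x=\bar x$ and without these two terms. Gronwall's inequality gives $y\to\bar y$ and $\dot y\to\dot{\bar y}$ uniformly on that interval. For small $\varepsilon$ the interval is therefore all of $[0,T]$, and $\gamma\to\bar\gamma$ uniformly. This proves the claim.

*Step 2: A burst.* Let $(x_-,y_-,s_-)$ be the endpoint of an arc, with $q_-=a\cdot y_-<0$. Let $y_+=y_-+\Lambda a$ satisfy
$$q_+:=a\cdot y_+>0,\qquad\gamma_+:=(q_+/q_-)^2\in(1,\kappa).$$
Start (21) at time zero from data with $(x,y,s)\to(x_-,y_-,s_-)$. Use $\gamma=1$ until $q$ reaches zero, and $\gamma=\gamma_+$ afterwards. We claim that there are times $t_\varepsilon\to0$ with
$$y(t_\varepsilon)\to y_+,\qquad\sup_{[0,t_\varepsilon]}|z-z_-|\to0,\qquad s(t_\varepsilon)=O(1).\tag{24}$$
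Put $H=\varepsilon^{-1/8}$. On any interval of length at most $\varepsilon^{1/3}$ on which $|e|\le H$ and $z$ is initially bounded, $y$ and $z$ change by $o(1)$. This applies to the first and third stages below.

*Departure.* The right side of (22) vanishes along the arc, where $\bar\gamma>1$ and $\bar e>0$. With $\gamma=1$ it is therefore negative at $(x_-,y_-,s_-)$. So there are $\rho,\rho'>0$ such that $v=s_--s$ satisfies
$$\varepsilon\dot v\ge2\rho'+|q|v\qquad\text{while }|e-e_-|\le\rho .$$
Since $v(0)\to0$, this gives $\varepsilon\dot v\ge\rho'$, and hence $\dot e\ge\rho't/\varepsilon-O(1)$. Thus $e$ leaves this range through $e_-+\rho$ within time $O(\sqrt\varepsilon)$.

After that, (23) and $y_-\cdot Bx_-=0$ give
$$\varepsilon\dot e=|q_-|(e-e_-)+o(1)(1+e)\ge\tfrac12|q_-|(e-e_-).$$
So $e$ reaches $H$ after a further time $O(\varepsilon\log(1/\varepsilon))$.

*Excursion.* From that instant, use the clock $\tau=\int\gamma e^2\,\mathrm dt$. As long as $e\ge H$ and $\tau\le\Lambda+1$, the elapsed time and the change of $z$ are $o(1)$, and
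$$\frac{\mathrm dy}{\mathrm d\tau}=a+o(1),\qquad\gamma\frac{\mathrm d}{\mathrm d\tau}\frac{\varepsilon e^2}2=-q+o(1).$$
Thus $q$ increases strictly. Integration gives
$$\varepsilon\|a\|^2e^2=q_-^2-q^2/\gamma+o(1),$$
where $\gamma=1$ for $q<0$ and $\gamma=\gamma_+$ for $q\ge0$. Also, $e$ increases while $q\le q_-/2$. Consequently $e$ returns to $H$, and its first return occurs at $q=q_++o(1)$, that is, at $y=y_++o(1)$.

*Return.* Now (23) reads $\varepsilon\dot e=-(q_++o(1))e+O(1)$. Hence $|e|\le H$ persists. After time $O(\varepsilon\log(1/\varepsilon))$, $e$ is $O(1)$ and stays so. At that point $s=O(1/\varepsilon)$, and (22) reads $\varepsilon\dot s=-qs+O(1)$. After another time $O(\varepsilon\log(1/\varepsilon))$ we have $s=O(1)$. This proves (24).

*Step 3: A half turn for $d=0$.* Choose $h_0,h_1>0$ with $1/\kappa<h_0-h_1$ and $h_0+h_1<1$. For $0\le\vartheta\le\pi$, define positive functions $\gamma,r,e$ by
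$$\frac1\gamma=h_0+h_1\cos\vartheta,\qquad e=\frac r{\gamma r^2+\sin\vartheta},$$
$$r^2=r_0^2+2h_0\sin\vartheta+h_1(\vartheta+\sin\vartheta\cos\vartheta),\qquad r_0=\sqrt{\frac{\pi h_1}{G-1}}.$$
Then $r\ge r_0$ and $r(\pi)=\sqrt G\,r_0$. Let $\dot\vartheta=\gamma er$ with $\vartheta(0)=0$, and let $T$ be the time at which $\vartheta=\pi$.

Since $\mathrm d(r^2)/\mathrm d\vartheta=2\cos\vartheta/\gamma$, we have $\dot r=e\cos\vartheta$. The definition of $e$ gives $r\dot\vartheta=r-e\sin\vartheta$. Hence
$$z=r\exp(i\vartheta),\qquad y=\big(1,-i\exp(i\vartheta)\big)$$
satisfy $\dot z=iz+e$, $\dot y=\gamma eB_0x$ and $y\cdot B_0x=0$. With $s=-\dot e-\operatorname{Re}z$, this is an arc for $d=0$. It starts at
$$x^*=(e^*,r_0),\qquad y^*=(1,-i),$$
where $e^*=e(0)$. It ends at $x=(e_T,-\sqrt G\,r_0)$ and $y=(1,i)$, where $e_T=e(T)$.

*Step 4: Closing the cycle for small $d>0$.* Consider initial data $x$ and $y=(1,\eta)$ near $(x^*,y^*)$, and real parameters $d,\beta$ near zero. Put
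$$\lambda=\frac{1+|\eta|}{\tan\alpha-1}.$$
Add to the input $s$ of Step 3 the minimum-energy correction that steers $\dot{\bar x}=A_d\bar x-b\bar s$ from $x$ to
$$\bar x(T)=\big(e_T,\,-\sqrt{1+\lambda}\;r_0\exp(i\beta)\big).$$
By controllability, this correction is smooth in time and continuous in $(x,y,d,\beta)$. It vanishes at the nominal data $(x^*,y^*,0,0)$, where $1+\lambda=G$. Define
$$\dot{\bar y}=\bar\gamma\bar e\,B_d\bar x,\qquad\bar\gamma=-\frac{\bar y\cdot B_d\dot{\bar x}}{\bar e\|B_d\bar x\|^2},\qquad\bar y(0)=y .$$
Then $\bar y\cdot B_d\bar x$ is constant in time. Finally, put
$$y_+=\bar y(T)+\lambda\hat a,\qquad x_+=\big(-\sqrt g\,e^*,\bar z(T)\big),\qquad\Xi=y_+\cdot B_dx_+,$$
where $g$ is the first coordinate of $y_+$.

All these objects depend continuously on the data, including at $d=0$, because the denominators are positive along the arc of Step 3. At the nominal data, $y_+=Gy^*$, $\hat a\cdot y^*=1+\tan\alpha$ and $\hat a\cdot\bar y(T)=1-\tan\alpha$. We can therefore fix $\rho_0>0$ such that, for $|d|,|\beta|\le\rho_0$ and $(x,y)$ in
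$$\mathcal N=\{(x,y):y_1=1,\ \|(x,y)-(x^*,y^*)\|\le\rho_0\},$$
the following hold:
$$\begin{gathered}\bar e>0,\qquad1<\bar\gamma<\kappa,\qquad|\bar z|>r_0/2,\qquad g>g_0:=(1+G)/2,\\ \hat a\cdot y>0,\qquad\hat a\cdot\bar y(T)<0<\hat a\cdot y_+,\qquad1<\Big(\frac{\hat a\cdot y_+}{\hat a\cdot\bar y(T)}\Big)^2<\kappa.\end{gathered}\tag{25}$$
The last inequality uses the nominal value $G^4\in(1,\kappa)$. We also take $\rho_0$ so small that $\eta\cdot(-iz)>0$ on $\mathcal N$.

Let $\mathcal N_d=\{(x,y)\in\mathcal N:y\cdot B_dx=0\}$. Data in $\mathcal N_d$ produce arcs. This set is nonempty for small $d$, since it contains $(x^*,y^*)$ with $z$ shifted by $ide^*(1+\tan\alpha)$. Define the rescaling
$$\mathcal R(x,y)=(-x/\sqrt{y_1},\,y/y_1).$$

For $d=0$ and data in $\mathcal N_0$, we have $\bar y=(1,\bar\eta)$, with $\bar\eta\perp\bar z$ and $\dot{\bar\eta}$ parallel to $\bar z$. Hence $\bar\eta=-i|\eta|\,\bar z/|\bar z|$. It follows that
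$$\Xi=\lambda\sqrt{1+\lambda}\;r_0\tan\alpha\,\sin\beta .$$
At $\beta=0$ it also follows that $y_+=(1+\lambda)y^*$ and $\mathcal R(x_+,y_+)=(x^*,y^*)$.

By compactness, $\mathcal N_d$ lies in any given neighborhood of $\mathcal N_0$ when $d$ is small. Uniform continuity and the intermediate value theorem then give, for each point of $\mathcal N_d$, a root $\beta$ of $\Xi$. These roots tend to zero uniformly as $d\to0$. Fix $d>0$ so small that every point of $\mathcal N_d$ admits a $\beta$ with (25) and
$$y_+\cdot B_dx_+=0,\qquad\|\mathcal R(x_+,y_+)-(x^*,y^*)\|\le\rho_0/2.\tag{26}$$

*Step 5: Iteration.* For a constant $g>0$, system (21) is invariant under
$$(x,y,s,\varepsilon)\mapsto(-x/\sqrt g,\ y/g,\ -s/\sqrt g,\ \varepsilon/g).\tag{27}$$
This substitution changes the unscaled state of (8) only by a sign. Call $(x,y,\varepsilon)$ *ready* if $(x,y)\in\mathcal N$ and $|s|\le\varepsilon^{-1/2}$.

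We claim that there is $\varepsilon_0>0$ with the following property. From every ready triple with $\varepsilon\le\varepsilon_0$, some piecewise continuous gain in $[1,\kappa]$, applied for a time between $T$ and $T+1$, achieves the following:

- $|z|\ge r_0/4$ throughout;
- the final value of $y_1$ exceeds $g_0$;
- applying (27) to the final state, with $g=y_1$, gives a ready triple.

Suppose not. Then there is a sequence of ready triples with $\varepsilon\to0$ for which this fails. Since $|y\cdot Bx|\le\sqrt\varepsilon$, a subsequence of the initial data converges to a point of $\mathcal N_d$. Apply Step 1 to the arc that Step 4 assigns to this point, and then apply Step 2. Their hypotheses hold by (25).

By (24), the final states satisfy $y\to y_+$, $z\to\bar z(T)$ and $s=O(1)$. Thus $y\cdot Bx\to0$. Since $q_+>0$ and $y_+\cdot Bx_+=0$, this forces $x\to x_+$. By (25) and (26), all three properties hold far enough along the subsequence. This is a contradiction, and the claim follows.

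Start from a point of $\mathcal N_d$ with $\varepsilon=\varepsilon_0$, and concatenate these cycles. Each lasts at least $T$, so the solution exists for all $t\ge0$ and the gain is piecewise continuous. In cycle $j=0,1,\dots$, the scale parameter is at most $\varepsilon_0g_0^{-j}$. The unscaled state therefore satisfies
$$\|x(t)\|\ge\frac{r_0}{4\sqrt{\varepsilon_0}}\,g_0^{j/2},\qquad j\ge\frac t{T+1}-1 .$$
This proves exponential divergence.

For the sampled statement, the left side of (3) equals $-dw_k\|x_k\|^2$, and the proposed input is (2) with $k_0=0$. So every proposal is accepted. The held values of $w$ converge to $w$ in $L^1$ on bounded intervals as $\delta\to0$. By Gronwall's inequality, the sampled trajectories converge to the solution of (8) uniformly on bounded intervals. Their suprema therefore tend to infinity. ∎
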